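# A More Powerful t-Test under Pareto Tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** An approximately Pareto tail is known to permit tests about a mean that control size better than the t-test. This paper determines how much power the same assumption is worth. Suppose the population has between two and three moments, tail index $\xi$ and second order parameter $\delta$. The power envelope then exceeds the power of the t-test by a term of order $n^{-(1-2\xi)/(2\xi+2\delta)}$, which dominates the t-test's size error. A one-sided test whose null rejection probability is accurate to $n^{-r}$ can gain only the smaller order $n^{-(r+1/2)(1-2\xi)/(1-\xi+\delta)}$. This holds for a range of $r$ that contains the rates of the t-test and of Müller's (2020) refinement. Both bounds come with exact constants. They are attained by t-statistics computed after compressing the largest observations logarithmically.

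## 1 Introduction

Consider a test of $H_0:\mathbb E[W]=0$ from an i.i.d. sample $W_1,\dots,W_n$, where $W$ has two moments but not three. Müller (2020) shows that if the tail is approximately Pareto, modelling the largest observations yields a smaller size error than that of the t-test. In his simulations the resulting intervals are sometimes shorter than size corrected t-intervals, which he attributes to the inefficiency of the sample mean. His theory, however, concerns only size. This suggests two questions. How much power does the Pareto assumption buy? And can one have that power together with a refinement in size?

The basic trade-off is as follows. Suppose the tail density is $\lambda w^{-a-1}$ up to a relative error of order $w^{-\rho}$. Replace each observation beyond a threshold $u$ by roughly $u(p+q\log(W_i/u))$, with coefficients that leave the mean unchanged under a Pareto tail. This lowers the variance by a term of order $u^{2-a}$. Departures from the Pareto form shift the resulting t-statistic by up to order $\sqrt n\,u^{1-a-\rho}$, and a valid test must add this shift to its critical value. Balancing the two terms maximizes power. Requiring the shift to be of order $n^{-r}$ instead makes the null rejection probability accurate to that order.

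The main results show that no test improves on this construction, including its constants. Theorem 1 gives the power envelope to second order. Theorem 2 gives the largest power compatible with a prescribed accuracy, and shows that one test attains it at all local alternatives simultaneously. For the Pareto population in Müller's simulations, the size error of the t-test is of order $n^{-1/4}$, while the power it forgoes is of order $n^{-1/8}$.

Section 2 reviews related work and sets up the problem. Section 3 states the results, Section 4 constructs the test, and Section 5 concludes. Proofs are in the appendix.

## 2 Background

### 2.1 Relationship to Literature

Hodges and Lehmann (1970) compare asymptotically equivalent procedures by their *deficiency*, the number of extra observations that the weaker one needs. In regular parametric problems, first order efficient tests are automatically second order efficient (Pfanzagl (1979)). In the present problem, the deficiency of the t-test grows faster than $\sqrt n$.

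It is well known that modifying extreme observations can improve *estimates* of a mean. Fuller (1991) and Rivest (1994) study winsorized means. Peng (2001), Johansson (2003) and Taddy, Lopes and Gardner (2016) fit a Pareto tail. Recent finite sample valid procedures attain the *first order* Gaussian benchmark under moment or support restrictions; see Derumigny, Girard and Guyonvarch (2025), Zhu and Duchi (2026), and Ramdas and Martinez-Taboada (2026). I am not aware of an earlier second order power bound under Pareto tails, or of a result on the power cost of a refinement in this setting.

Several ingredients are borrowed. The soft threshold form of the transformation is that of the optimal weights of Sacks and Ylvisaker (1978). Adding the worst case bias to the critical value, and proving optimality with a least favorable pair, follows Donoho (1994) and Armstrong and Kolesár (2018). Hall and Welsh (1984) and Drees (2001) use related perturbations of a Pareto law to bound the accuracy of tail index estimators.

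Theorem 2 needs more, because its natural least favorable null distribution lies outside the model. The proof reaches that distribution by extrapolating from two null distributions inside the model.

### 2.2 Approximately Pareto Tails

Fix $w_0,C,\rho>0$ and an open set $\Theta$ whose closure is a compact subset of $(0,\infty)\times(2,\min\{3,2+\rho\})$. Let $I$ be the smallest closed interval containing the second coordinates of $\Theta$.

**Condition 1.** The population is supported on $[-w_0,\infty)$, and on $(w_0,\infty)$ it has density
$$\lambda w^{-a-1}e^{h(w)},\qquad(\lambda,a)\in\Theta,\qquad |h(w)|\le Cw^{-\rho}.$$

Let $\mathcal F$ be the set of all such populations. No smoothness is imposed below $w_0$.

This is a uniform version of Müller's tail condition, with $\xi=1/a$ and $\delta=\rho/a$. His approximation based on $k>1$ extremes has error $O(n^{-r_k+\epsilon})$ for every $\epsilon>0$, where
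$$r_k=\frac{3(1+k)(1-2\xi)}{2(1+k+2\xi)}.$$
He assumes $\delta\ge r_k$, which implies our restriction $a<2+\rho$.

Write $v=\operatorname{Var}[W]$ and $\mu_n=\sqrt{n/v}\,\mathbb E[W]$. The variance is bounded away from zero and infinity on $\mathcal F$. Fix $\alpha\in(0,1/2)$, and let $z=\Phi^{-1}(1-\alpha)$ and $z'=\Phi^{-1}(1-\alpha/2)$. A sequence of possibly randomized tests $\varphi_n$ has *level $\alpha$* if, for all large $n$, $\mathbb E[\varphi_n]\le\alpha$ under every mean zero member of $\mathcal F$.

For $0\le c<1$, call a sequence $G_n\in\mathcal F$ *$c$-interior* if $(\lambda,a)$ stays in a compact subset of $\Theta$ and $|h(w)|\le cCw^{-\rho}$. The case $c=0$ corresponds to exactly Pareto tails.

### 2.3 Approximations to the t-Statistic

Sample variances use the number of observations as divisor. Bentkus and Götze (1996) show that the t-statistic $T$ of $m$ i.i.d. mean zero variables $Y_i$ with variance $\sigma^2$ satisfies
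$$\sup_x|\mathbb P(T\le x)-\Phi(x)|\le K\,\mathbb E\left[\min\left\{\frac{Y^2}{\sigma^2},\frac{|Y|^3}{\sigma^3\sqrt m}\right\}\right]\tag{1}$$
for an absolute constant $K$. The size error of the t-test on $\mathcal F$ is therefore $O(n^{1-a/2})$.

By Lemma 3 below, the one-sided and two-sided t-tests have power
$$\Phi(\mu_n-z)\qquad\text{and}\qquad\Pi(\mu_n)=\Phi(\mu_n-z')+\Phi(-\mu_n-z'),$$
up to $n^{2/a-1}$ times a power of $\log n$. Both errors are of smaller order than all the gains derived next.

## 3 New Theoretical Results

### 3.1 The Power Envelope

Define
$$\gamma=\frac{a-2}{1+\rho},\qquad \kappa=\min_{p,q}\int_0^\infty\big(|x-p-q\log x|-x^{-\rho}\big)_+^2\,x^{-a-1}dx,\tag{2}$$
and
$$\varepsilon_n=\frac{\kappa\lambda}{v}\,(C\sqrt{nv})^{-\gamma}\asymp n^{-(1-2\xi)/(2\xi+2\delta)}.$$
These quantities are evaluated at the population that generates the data.

**Theorem 1.** Fix $\mu>0$.

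(a) Let $G_n$ be $c$-interior with $\mu_n=\mu$. Every level $\alpha$ test has power against $G_n$ of at most
$$\Phi\big(\mu-z+\tfrac12(1-c)^{-\gamma}\varepsilon_n\mu^{1+\gamma}\big)+o(\varepsilon_n).$$
A level $\alpha$ test that does not depend on the parameters $(\lambda,a,v)$ of $G_n$ has at least this power with $1+c$ in place of $1-c$. The two bounds coincide when the tail is exactly Pareto.

(b) There is a level $\alpha$ test with power at least
$$\Pi\big(\mu+\tfrac12\varepsilon_n\mu^{1+\gamma}\big)+o(\varepsilon_n)\tag{3}$$
uniformly over *all* members of $\mathcal F$ with $|\mu_n|=\mu$. Conversely, take any level $\alpha$ test and any mean zero $F\in\mathcal F$ with $h=0$. Then there are $G_n\in\mathcal F$ converging to $F$, with $|\mu_n|=\mu$, against which the power is at most (3).

Increasing the sample size by a small fraction $x$ multiplies $\mu_n$ by about $1+x/2$. Relative to the bound in (b), or in (a) with $c=0$, the deficiency of the t-test is thus
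$$(1+o(1))\,n\,\varepsilon_n\mu^\gamma.$$
The test that Müller implements rejects only when a close analogue of the t-statistic does, so it is not designed to recover this loss.

Part (a) also shows that the gain cannot be made adaptive to $C$ or $\rho$. Even when the tail is exactly Pareto, power is limited by the widest departure under which size is to be controlled.

### 3.2 The Price of a Refinement

Let $r$ be a Lipschitz function on $I$ with
$$\frac\gamma2<r(a)<\frac12-\frac{3-a}{2+\rho}.\tag{4}$$
Say that $\varphi_n$ has *accuracy $r$* if, for all large $n$ and all mean zero members of $\mathcal F$,
$$\alpha-n^{-r(a)}\le\mathbb E[\varphi_n]\le\alpha.$$

The range (4) contains the exponent $a/2-1$ of the t-test. It also contains $r_k$ for every $k>1$, because $1-2/a<r_k<1/2-(3-a)/a$ and $a<2+\rho$. Accuracy restricts underrejection as well as overrejection, whereas Müller's result guarantees only a bound on the latter. Define
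$$g_n=\varepsilon_n^{1/(1+\gamma)}\left(\frac{n^{-r(a)}}{\gamma\phi(z)}\right)^{\gamma/(1+\gamma)}\asymp n^{-(r+1/2)(1-2\xi)/(1-\xi+\delta)}.$$

**Theorem 2.** (a) Let $G_n$ be $c$-interior for some $c<1$, with $\mu_n=\mu>0$. Every test of accuracy $r$ has power against $G_n$ of at most
$$\Phi\big(\mu-z+\tfrac12(1+\gamma)\mu g_n\big)+o(g_n).\tag{5}$$

(b) There is a single test of accuracy $r$ with power at least (5), uniformly over all members of $\mathcal F$ with $\mu_n=\mu$ in a bounded subset of $(0,\infty)$.

Among tests of a given accuracy, there is thus one that is uniformly most powerful to second order.

Since $g_n=o(\varepsilon_n)$, a one-sided test that is as accurate as the t-test obtains a vanishing share of the gain in Theorem 1. Refinement and full efficiency are in this sense incompatible. At the same time, $g_n$ is of larger order than $n^{1-a/2}$. One can therefore have a size error of smaller order than $n^{-r_k}$ for every $k$, together with a power gain that dominates the size error of the t-test.

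The same results hold against negative means, by reversing the signs of the statistic and of the tilts by $\psi$ and $\psi_0$ in the proofs. They hence apply to each side of an equal-tailed test.

## 4 Construction of a New Test

### 4.1 The Transformation

Let $(p,q)$ be the minimizer in (2), and let $y(x)=x-p-q\log x$. Define
$$\Delta_a(x)=\operatorname{sign}(y(x))\,\big(|y(x)|-x^{-\rho}\big)_+,\qquad\psi_{a,u}(w)=w-u\Delta_a(w/u),$$
with $\Delta_a(x)=0$ for $x\le0$. The function $\psi_{a,u}$ is the identity below a fixed multiple of $u$, and grows at most logarithmically beyond it.

It is convenient to index the threshold by a number $\omega>0$:
$$u=\left(\frac{C\sqrt{nv}}{\omega}\right)^{1/(1+\rho)},\qquad g=\frac{\kappa\lambda u^{2-a}}v=\varepsilon_n\omega^\gamma,\qquad b=\frac\gamma2\,g\,\omega.\tag{6}$$
To leading order, the transformation reduces the variance by the fraction $(1+\gamma)g$, and shifts the t-statistic by at most $b$. With $\eta_n=1/\log n$, we use two tunings:

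- **Tuning A:** $\omega$ is a positive constant.
- **Tuning B:** $\omega$ solves $2(1+\eta_n)\phi(z)b=n^{-r(a)}$.

### 4.2 Implementation

Let $N=n^{1/(4+2\rho)}$. Split the sample into blocks 0, 1 and 2, of sizes $m_0=\lfloor n/N^2\rfloor$, $m_1=\lfloor n/N\rfloor$ and $m_2=n-m_0-m_1$.

For a block of size $m$, put $y=m^{1/(3+2\rho)}$, and let $\hat P(y)$ be the fraction of its observations above $y$. Estimate $a$ by $\log_2(\hat P(y)/\hat P(2y))$, projected on $I$. Estimate $\lambda$ by $\hat a\,y^{\hat a}\hat P(y)$, and $v$ by the sample variance of $\min(W_i,y)$.

For $j=1,2$, let $T_j$ be the t-statistic of $\psi_{\hat a,\hat u}(W_i)$ in block $j$, using the estimates from block $j-1$. Let $\bar T_j$ be $T_j$ clipped to $[-\log n,\log n]$, and set
$$\tilde T=\sqrt\beta\,\bar T_1+\sqrt{1-\beta}\,\bar T_2,\qquad\beta=\frac{m_1}{m_1+m_2}.$$
With $\hat b$ computed from block 1, the one-sided and two-sided tests are
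$$\varphi_n=\mathbf 1[\tilde T>z+(1+\eta_n)\hat b],\qquad\varphi_n'=\mathbf 1[|\tilde T|>z'+\eta_n\hat b].$$
Neither test rejects if one of these quantities is undefined.

**Theorem 3.** For large $n$, and uniformly over $\mathcal F$:

(a) Under either tuning, $\mathbb E[W]=0$ implies $\alpha-2(1+\eta_n)\phi(z)b\le\mathbb E[\varphi_n]\le\alpha$.

(b) Under either tuning, if $\mu_n=\mu$ is bounded and $|h(w)|\le cCw^{-\rho}$ with $c\le1$, then
$$\mathbb E[\varphi_n]\ge\Phi\big(\mu-z+\tfrac12(1+\gamma)\mu g-(1+c)b\big)-o(g).$$

(c) Under Tuning A with $\omega=\mu$, the test $\varphi_n'$ has level $\alpha$. Its power at $|\mu_n|=\mu$ is at least $\Pi(\mu+\mu g/2)-o(g)$.

### 4.3 Orders of Magnitude

The transformation alters of the order of $nu^{-a}$ observations. Under Tuning A this is $n^{1-1/(2\xi+2\delta)}$. The number diverges, but more slowly than the $n^{2\delta/(1+2\delta)}$ extremes that are optimal for estimating the tail index.

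The demeaned Pareto and $F(4,5)$ populations in Müller's simulations have $a=5/2$ and $\rho=1$. The table gives the resulting orders.

| Requirement under the null | Power gain | Deficiency of t-test | Observations altered |
|---|---|---|---|
| Level $\alpha$ only | $n^{-0.125}$ | $n^{0.875}$ | $n^{0.375}$ |
| $r=1/4$ (rate of t-test) | $n^{-0.150}$ | $n^{0.850}$ | $n^{0.250}$ |
| $r=r_8\approx0.276$ | $n^{-0.155}$ | $n^{0.845}$ | $n^{0.224}$ |
| Limit as $r\uparrow1/3$ | $n^{-0.167}$ | $n^{0.833}$ | $n^{0.167}$ |

## 5 Conclusion

With between two and three moments, a Pareto tail matters more for power than for size, at least in large samples. The two uses of the assumption compete, and Theorem 2 gives the exact rate of exchange between them.

The results are asymptotic, and no claim is made about small sample performance. The new test relies on Condition 1 with known $C$ and $\rho$, and it need not control size outside that class. The trade-off at accuracies beyond the range (4) remains open.

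## A Appendix

Throughout, $K$ is a generic constant and $n$ is large. Bounds are uniform over $\mathcal F$. Write $x\ll y$ if $x=O(n^{-\iota}y)$ for some $\iota>0$, so that logarithmic factors can be ignored.

Every threshold used below satisfies
$$n^{1/(2+2\rho)}/K\le u\ll n^{1/(2+\rho)}=N^2.\tag{7}$$
Under Tuning B, $u\asymp n^{(r+1/2)/(a+\rho-1)}$, so (4) yields (7) and also $\omega\ll1$.

Put $\ell=u^{3-a}/\sqrt n$. Since $g\asymp u^{2-a}$, $b\asymp\sqrt n\,u^{1-a-\rho}$ and $a<2+\rho$, (7) implies
$$n^{-1/2}\le\ell\ll b\le Kg,\qquad\max\{u^2/n,\;n^{2/a-1},\;N^{-2},\;\varepsilon_n^2\}\ll g.\tag{8}$$
Let $D(w)=1+\min(|w|,u)+u\log\max(1,w/u)$, and note that $D(w)\le1+|w|$.

### A.1 Preliminary Lemmas

**Lemma 1.** (a) The minimizer in (2) is unique and bounded over $a\in I$. The constant $\kappa$ is positive and Lipschitz in $a$. For some $x_0>0$, all $\Delta_a$ vanish on $(0,x_0]$.

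(b) With $\langle f\rangle=\int_0^\infty f(x)x^{-a-1}dx$ and $\Delta=\Delta_a$,
$$\langle\Delta\rangle=\langle\Delta\log x\rangle=0,\quad\langle\Delta^2\rangle=\kappa,\quad\langle x^{-\rho}|\Delta|\rangle=\tfrac\gamma2\kappa,\quad\langle x\Delta\rangle=(1+\tfrac\gamma2)\kappa.$$

(c) $|\psi_{a,u}(w)|\le K\min\{|w|,D(w)\}$, and for $w>0$,
$$\psi_{a,u}(w)=u\big(p+q\log(w/u)\big)+\chi(w),\qquad|\chi(w)|\le u^{1+\rho}w^{-\rho}.$$

*Proof.* (a) For $(p,q)$ in a bounded set, the integrand in (2) vanishes near zero, because $x^{-\rho}$ dominates $|\log x|$. The integral is thus finite, and continuously differentiable in $(p,q,a)$. It is strictly convex in $(p,q)$, since for large $x$ the integrand is a strictly convex function of $p+q\log x$. Integrating over $[1,2]$ alone shows that it diverges as $|p|+|q|\to\infty$, uniformly in $a$. The claims follow.

(b) The first two identities are the first order conditions, and the third is the definition of $\kappa$.

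For the fourth, replace $x^{-\rho}$ by $\tau x^{-\rho}$ in (2). The substitution $x\mapsto\tau^{1/(1+\rho)}x$ shows that the minimum becomes $\tau^{-\gamma}\kappa$. Hence $\langle(|y|-\tau x^{-\rho})_+^2\rangle\ge\tau^{-\gamma}\kappa$, with equality at $\tau=1$. Equating derivatives at $\tau=1$ gives the identity.

The last follows from $\langle x\Delta\rangle=\langle y\Delta\rangle$ and $y\Delta=\Delta^2+x^{-\rho}|\Delta|$.

(c) Use $|y-\Delta|\le x^{-\rho}$ and part (a). ∎

**Lemma 2.** Suppose $|h(w)|\le cCw^{-\rho}$, and let $\psi=\psi_{a',u}$ with $a'\in I$ and $|a'-a|\ll1$. Then, for some $\iota>0$,
$$\sqrt{n/v}\,|\mathbb E[\psi]-\mathbb E[W]|\le b\big(c+Kn^{-\iota}+Ku^\rho(a'-a)^2\big),$$
$$\operatorname{Var}[\psi]=v\big(1-(1+\gamma)g+o(g)\big),\qquad\operatorname{Cov}[W,\psi]=v\big(1-(1+\tfrac\gamma2)g+o(g)\big).$$

*Proof.* We have
$$\mathbb E[W-\psi]=\lambda u^{1-a}\int\Delta_{a'}(x)e^{h(ux)}x^{-a-1}dx.$$
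Split $e^h=1+(e^h-1)$. The first integral is $O((a'-a)^2)$, by expanding $x^{-a}$ around $a'$ and using the two orthogonality relations in Lemma 1(b). The second is at most $cCu^{-\rho}\tfrac\gamma2\kappa(1+Kn^{-\iota})$ in absolute value. The first claim now follows from (6).

Similarly,
$$\mathbb E[W(W-\psi)]=\lambda u^{2-a}(\langle x\Delta_a\rangle+o(1)),\qquad\mathbb E[(W-\psi)^2]=\lambda u^{2-a}(\kappa+o(1)).$$
Centering changes these by $O(u^{1-a})=o(g)$, which gives the other two claims. ∎

**Lemma 3.** Let $Y_1,\dots,Y_m$ be i.i.d. with variance $\sigma^2\ge1/K$ and $\mathbb P(|Y|>y)\le Ky^{-a}$, where $a\in I$. Let $T$ be their t-statistic, $\sigma V$ their sample standard deviation, and $\theta=\sqrt m\,\mathbb E[Y]/\sigma$. With $e=m^{2/a-1}$:

(a) $\mathbb P(V<1-Ke\log m)\le Km^{-2/3}$.

(b) $|\mathbb P(T\le x)-\Phi(x-\theta)|\le Ke\log^3m$ for $|x|\le2\log m$, whatever the value of $\theta$.

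*Proof.* Let $X_i=(Y_i-\mathbb E[Y])/(\sigma\sqrt m)$ and $S=\sum X_i$. Then $T=(S+\theta)/V$ and $V^2=\sum X_i^2-S^2/m$.

(a) The sum $\sum X_i^2\mathbf 1[X_i^2\le e]$ has mean $1-O(e)$, variance $O(e^2)$, and terms bounded by $e$. By Bernstein's inequality, it exceeds $1-Ke\log m$ with probability at least $1-1/m$. By Chebyshev's inequality, $\mathbb P(S^2/m>e)\le m^{-2/a}$.

(b) Replacing $Y$ by $-Y$ if necessary, take $x\ge0$. Outside the event in (a), $T>x$ implies $S+\theta>x(1-Ke\log m)$. Conversely, $V\le(1+\sum X_i^2)/2$, so $T>x$ whenever $V>0$ and $\sum(X_i-xX_i^2/2)>x/2-\theta$.

For $y\in\{0,x\}$, set to zero the terms of $\sum(X_i-yX_i^2/2)$ with $|X_i|>1$. This changes the sum with probability $O(m^{1-a/2})$. The truncated sum has mean $-y/2$ and variance 1, up to errors of order $(1+y)^3m^{1-a/2}$. The sum of the third absolute moments is of that order too. Since $m^{1-a/2}\le e$, the Berry–Esseen theorem gives both bounds. ∎

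For $G\in\mathcal F$, let $G[\zeta]$ be the law with density proportional to $e^\zeta$ relative to $G$. Call $\zeta$ *small* if $|\zeta|\le KD/\sqrt n$.

**Lemma 4.** Let $\zeta$ and $\zeta'$ be small, and let $|f(w)|\le K(1+|w|)$.

(a) Under $G[\zeta']$, we have $\mathbb E[(1+W^2)D]\le Ku^{3-a}$ and $\mathbb E[D^j]\le K_ju^{j-a}$ for $j\ge3$. Also $\mathbb E[W^2\mathbf 1[W>y]]\le Ky^{2-a}$ for $1\le y\le u$.

(b) The second derivative of $\tau\mapsto\sqrt n\,\mathbb E_{G[\zeta'+\tau\zeta]}[f]$ is $O(\ell)$ for bounded $\tau$. Moreover,
$$\sqrt n\,(\mathbb E_{G[\zeta]}[f]-\mathbb E_G[f])=\sqrt n\operatorname{Cov}_G[f,\zeta]+O(\ell),\qquad\operatorname{Var}_{G[\zeta]}[f]=\operatorname{Var}_G[f]+O(\ell).$$

(c) Suppose $d^2=n\operatorname{Var}_G[\zeta]\ge1/K$, and let $S=\sum_i(\zeta(W_i)-\mathbb E_G[\zeta])/d$. Under $G[\zeta']$, the distribution function of $S$ is within $O(\ell)$ of that of $\mathcal N(n\operatorname{Cov}_G[\zeta,\zeta']/d,\,1)$. The log likelihood ratio of $G^n$ to $G[-\zeta]^n$ equals $dS+d^2/2$ plus a nonrandom term that is $O(\ell)$.

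*Proof.* We have $e^{|\zeta'|}\le K\max(1,w/u)^{Ku/\sqrt n}$ with $u/\sqrt n\to0$, and $\mathbb E_G[e^{\zeta'}]=1+O(n^{-1/2})$. Integrating against the tail density gives (a).

Differentiating a cumulant along an exponential family adds one argument $\zeta$ to it. By (a), the joint third cumulant of $(f,\zeta,\zeta)$ is $O(u^{3-a}/n)$, and that of $(f,f,\zeta)$ is $O(\ell)$. This gives (b).

For (c), apply (b) with $f=\sqrt n\,\zeta$, and use the Berry–Esseen theorem with $n\mathbb E[|\zeta|^3]=O(\ell)$. The likelihood ratio follows from a second order expansion of $\log\mathbb E_G[e^{-\zeta}]$. ∎

### A.2 Proof of Theorem 3

*Estimates.* We have $\mathbb P(W>y)=(\lambda/a)y^{-a}(1+O(y^{-\rho}))$. By Chernoff's bound, $\hat P(y)$ and $\hat P(2y)$ have relative error at most $y^{-\rho}$, except with probability $4\exp(-y^{3-a}/K)$. Bernstein's inequality likewise gives $|\hat v-v|\le K(y^{-\rho}+y^{2-a})$ with overwhelming probability.

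Outside events of probability $O(1/n)$, which we ignore from now on, it follows that $|\hat a-a|\le Ky^{-\rho}$ and that $\hat\lambda,\hat v,\hat u,\hat b$ have relative errors $\ll1$. In particular, $\hat b$ may be replaced by $b$ in the critical values, with an effect that is $\ll b$.

*Noncentralities.* Let $\theta_j$ be the noncentrality of $T_j$ given the earlier blocks. The estimate from block 1 has $(\hat a-a)^2\le KN^{-2\rho}\ll u^{-\rho}$. The estimate from block 0 has $(\hat a-a)^2\le KN^{1-2\rho}$, and $\beta\le K/N$.

Put $\theta_j^*=\sqrt{m_j/n}\,\mu$. Lemma 2 gives
$$\sqrt\beta\,|\theta_1-\theta_1^*|\ll b+|\mu|g,\qquad\Big|\theta_2-\theta_2^*\big(1+\tfrac12(1+\gamma)g+o(g)\big)\Big|\le b(c+Kn^{-\iota}).\tag{9}$$

*Combining blocks.* Suppose $U_j$ is computed from blocks $0,\dots,j$. Suppose also that, given the earlier blocks, its distribution function is within $e_j$ of $\Phi(\cdot-\vartheta_j)$ on $[-\log n,\log n]$, with $\vartheta_2$ bounded. Let $H(y)=\mathbb P(y+\sqrt{1-\beta}\,Z>x)$, where $Z$ is standard normal. Conditioning on blocks 0 and 1 gives
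$$\mathbb P\big(\sqrt\beta\,\bar U_1+\sqrt{1-\beta}\,\bar U_2>x\big)=\mathbb E\big[H(\sqrt\beta\,\bar U_1+\sqrt{1-\beta}\,\vartheta_2)\big]+O(e_2+1/n).\tag{10}$$

As $H$ is increasing, $\vartheta_2$ can be replaced by a nonrandom upper or lower bound. As $H$ is Lipschitz, $\bar U_1$ can then be replaced by an $\mathcal N(\vartheta^*,1)$ variable, for any bounded nonrandom $\vartheta^*$. By integration by parts, this last step costs
$$O\big(\sqrt\beta\,(e_1\log n+|\vartheta_1-\vartheta^*|)+1/n\big).$$

*Part (a).* Write $T_j=T_j^0+\theta_j/V_j$, where $T_j^0$ is the t-statistic of the conditionally centered observations. Let $\tilde T^0$ be the corresponding combination. By (1), the preceding step applies to $U_j=T_j^0$ with $\vartheta_j=0$ and $e_j=Ku^{3-a}/\sqrt{m_j}$. So $\tilde T^0$ is standard normal up to an error $O(\ell\log n)\ll b$.

By (9) and Lemma 3(a), $|\tilde T-\tilde T^0|\le b(1+Kn^{-\iota})$, except with probability $O(m_1^{-2/3})=O(n^{-1/2})$. Up to terms $\ll b$, the rejection probability therefore lies between $\Phi(-z-(2+\eta_n)b)$ and $\Phi(-z-\eta_nb)$. Such terms are $o(\eta_nb)$, which proves (a).

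*Part (b).* Take $U_j=T_j$, $\vartheta_j=\theta_j$ and $\vartheta^*=\theta_1^*$. By Lemma 3(b) and (8),
$$e_2+\sqrt\beta\,e_1\log n\le Kn^{2/a-1}\log^4n\ll g.$$
Also $\sqrt\beta\,\theta_1^*+\sqrt{1-\beta}\,\theta_2^*=\mu\sqrt{1-m_0/n}=\mu+o(g)$. Insert the lower bound for $\theta_2$ from (9) into (10).

*Part (c).* Proceed as in (b), with $H(y)=\mathbb P(|y+\sqrt{1-\beta}\,Z|>x)$. Here $b\asymp g$.

Under the null hypothesis, $|H'(y)|\le K|y|$ shows that replacing $\theta_2$ by zero costs $O(b(\sqrt\beta\log n+b))\ll b$. The rejection probability is thus $2\Phi(-z'-\eta_nb)+o(\eta_nb)\le\alpha$.

Under the alternative, the argument of $H$ has the sign of $\mu_n$, because $\sqrt\beta\log n\to0$. Since $H$ increases in $|y|$, we may insert the lower bound for $|\theta_2|$ from (9) with $c=1$. Finally, $\tfrac12(1+\gamma)\mu g-b=\mu g/2$. ∎

### A.3 Proof of Theorem 1

The attainability claims follow from Theorem 3, with $\omega=\mu/(1+c)$ in (a) and $\omega=\mu$ in (b). It remains to prove the upper bounds.

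(a) Write $G=G_n$, take $\omega=(1+\eta_n)\mu/(1-c)$, and let $\psi=\psi_{a,u}$. By Lemma 4(b) and continuity, there is a $t=O(n^{-1/2})$ for which $F=G[-t\psi]$ has mean zero. It satisfies
$$\sqrt n\,t\operatorname{Cov}_G[W,\psi]=\mu\sqrt v+o(g).\tag{11}$$

By Lemma 1(c), $F$ has tail exponent $a+tuq$ and remainder $h-t\chi$. Its parameters $(\lambda,a)$ differ from those of $G$ by $O(tu\log u)\ll1$. By (11), $tu^{1+\rho}=C\mu(1+O(g))/\omega\le(1-c)C$. Hence $F\in\mathcal F$.

Apply Lemma 4(c) with $\zeta=t\psi$. By (11) and Lemma 2,
$$d=\mu\,\frac{\sqrt{1-(1+\gamma)g}}{1-(1+\gamma/2)g}+o(g)=\mu+\tfrac12\mu g+o(g).\tag{12}$$

The event $A=\{S>z-d\}$ is the event that the likelihood ratio of $G^n$ to $F^n$ exceeds a constant $\nu$, where $\nu\to\phi(\mu-z)/\phi(z)$. Up to $O(\ell)$, $A$ has probability $\alpha$ under $F$ and $\Phi(d-z)$ under $G$. By the Neyman–Pearson lemma, any level $\alpha$ test $\varphi$ satisfies
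$$\mathbb E_G[\varphi]\le\mathbb P_G(A)+\nu(\alpha-\mathbb P_F(A))=\Phi(d-z)+O(\ell).$$
Now substitute $g=\varepsilon_n\omega^\gamma$.

(b) Take $\omega=(1+\eta_n)\mu$, with all parameters evaluated at $F$. By Lemma 4(b), choose $t_\pm>0$ so that $G_\pm=F[\pm t_\pm\psi]$ has $\mu_n=\pm\mu$. As in (a), $G_\pm\in\mathcal F$, and their values of $\varepsilon_n$ are asymptotically equivalent to that of $F$.

Let $S$ be $\sum\psi(W_i)$, standardized under $F$. Up to $o(g)$, it is $\mathcal N(0,1)$ under $F$ and $\mathcal N(\pm d,1)$ under $G_\pm$, with $d$ as in (12).

The likelihood ratios of $G_+^n$ and $G_-^n$ to $F^n$ are convex functions of $S$, one increasing and one decreasing. Some mixture of them therefore takes the same bounded value at $S=z'$ and $S=-z'$. The Neyman–Pearson region against this mixture is $\{|S|>z'\}$. So the smaller of the two powers of any level $\alpha$ test is at most $\Pi(d)+o(g)$. ∎

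### A.4 Proof of Theorem 2

Use Tuning B throughout, so that $g\sim g_n$, $b=o(g)$ and $n^{-r(a)}\sim\gamma\phi(z)g\omega$. Part (b) then follows from Theorem 3. For part (a), write $G=G_n$ and $\psi=\psi_{a,u}$, and let $\varphi$ have accuracy $r$.

*Step 1: Two null distributions.* Put
$$u_0=\eta_nn^{1/(2+2\rho)},\qquad u_1=\eta_nu,\qquad s=Cu^{-1-\rho}=\omega/\sqrt{nv},$$
$$\psi_0(w)=\min(w,u_0),\qquad h_1(w)=h(w)\mathbf 1[w>u_1],\qquad\varepsilon'=u_0^{2-a}.$$
Then $u_0\ll u_1$, $g\le K\varepsilon'$, and $\varepsilon'^2\ll g$ by (8). Also $\operatorname{Cov}_G[W,\psi_0]=v+O(\varepsilon')$. Since $\omega\ll1$, the function $h_1$ is small, and
$$\sqrt n\,\mathbb E_G[(1+|W|)|h_1|]=O(\sqrt n\,u_1^{1-a-\rho})\ll g.\tag{13}$$

By Lemma 4(b), there are $t_\pm=O(n^{-1/2})$ such that
$$F_\pm=G[-t_\pm\psi_0\mp s\psi-h_1]$$
have mean zero. Since $\psi_0=u_0-(u_0-w)_+$, their tail remainders are
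$$h(w)\mathbf 1[w\le u_1]+t_\pm(u_0-w)_+\mp s\chi(w).$$

For $w>u_1$, this is bounded by $Cw^{-\rho}$ by Lemma 1(c). For $w\le u_1$, we have $\psi(w)=w$, so
$$sw^\rho|\chi(w)|\le K(w/u)^\rho(1+\log(u/w))\to0$$
uniformly. Also $|t_\pm|u_0^{1+\rho}\to0$, so the remainder is bounded by $(c+o(1))Cw^{-\rho}$ there.

The parameters $(\lambda,a)$ change by amounts $\ll1$. Thus $F_\pm\in\mathcal F$, and since $r$ is Lipschitz,
$$\mathbb E_{F_+}[\varphi]\le\alpha,\qquad\mathbb E_{F_-}[\varphi]\ge\alpha-(1+o(1))\gamma\phi(z)g\omega.\tag{14}$$

*Step 2: A path through them.* Let $\bar t=(t_++t_-)/2$. Add and subtract the two mean zero equations, expanded by Lemma 4(b). Since $\ell\ll\omega$, this gives $\bar t\sim\mu/\sqrt{nv}$ and $(t_--t_+)/2\sim s$. Define
$$M=\frac{2\bar t}{t_--t_+}\sim\frac\mu\omega,\qquad t=Ms,\qquad\zeta=t\psi+h_1,\qquad\Gamma=\bar t\psi_0-t\psi,$$
and let $F_\tau=G[-\zeta+(\tau-1)\Gamma]$. Then $F_{\pm1/M}=F_\pm$ and $F_1=G[-\zeta]$. The law $F_1$ need not belong to $\mathcal F$.

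The function $\tau\mapsto\sqrt n\,\mathbb E_\tau[W]$ vanishes at $\pm1/M$ and has second derivative $O(\ell)$. It is hence $O(\ell)$ on $[-1,1]$.

At $\tau=1$, this and (13) give (11). So $d=(n\operatorname{Var}_G[\zeta])^{1/2}$ satisfies (12). At $\tau=0$, we get (11) with $(\bar t,\psi_0)$ in place of $(t,\psi)$, so $\bar t/t=1+O(\varepsilon')$. As $\psi=\psi_0$ below $u_0$,
$$\sqrt n\,|\Gamma(w)|\le K|w|\big(\mathbf 1[w>u_0]+\varepsilon'\big).$$
By Lemma 4(a), both $n\operatorname{Cov}_G[\zeta,\Gamma]$ and $n\mathbb E_\tau[\Gamma^2]$ are then $O(\varepsilon')$, for bounded $\tau$.

Let $U_\tau=\sum_i(\Gamma(W_i)-\mathbb E_\tau[\Gamma])$. For independent centered $X_i$ and $j\ge2$, Rosenthal's (1970) inequality bounds $\mathbb E[|\sum X_i|^j]$ by $K_j((\sum\mathbb E[X_i^2])^{j/2}+\sum\mathbb E[|X_i|^j])$. With (8), it yields for $j\ge3$
$$\mathbb E_\tau[|U_\tau|^j]\le K_j\big(\varepsilon'^{\,j/2}+u^{2-a}(u^2/n)^{j/2-1}\big)\le K_j\,\varepsilon'^{\,j/2}.\tag{15}$$

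*Step 3: Extrapolation.* Let $\Lambda(\tau)=dF_\tau^n/dF_1^n$, and define $R$ by
$$1+R=\frac{M+1}2\Lambda(1/M)-\frac{M-1}2\Lambda(-1/M).$$
The right side extrapolates $\Lambda$ linearly from $\pm1/M$ to 1. By Taylor's theorem, $R=-\int\Lambda''\,d\pi$ for a nonrandom measure $\pi$ on $[-1,1]$ with mass at most $1/2$. By (14),
$$\mathbb E_1[\varphi\,(1+R)]\le\alpha+\tfrac12\gamma\phi(z)\mu g+o(g).\tag{16}$$

Let $L=dG^n/dF_1^n$, and let $A=\{S>z-d\}=\{L>\nu\}$ as in Section A.3. For real $x$ and $y$,
$$(x-y)_+\le(x-y)\mathbf 1[x>0]+|y|\,\mathbf 1[|x|\le|y|].$$
Apply this with $x=L-\nu$ and $y=\nu R$, and use $\varphi\cdot(x-y)\le(x-y)_+$. This gives
$$\mathbb E_G[\varphi]\le\mathbb P_G(A)+\nu\Big(\mathbb E_1[\varphi\,(1+R)]-\mathbb P_1(A)-\mathbb E_1[R\mathbf 1_A]+\mathbb E_1\big[|R|\,\mathbf 1[|L-\nu|\le\nu|R|]\big]\Big).\tag{17}$$
We show that the last two expectations are $o(g)$.

*Step 4: The first remainder.* Let $Q(\tau)=\mathbb P_\tau(A)$, so that $|\mathbb E_1[R\mathbf 1_A]|\le\sup_{[-1,1]}|Q''|$. By Lemma 4(c),
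$$Q(\tau)=\Phi\big(-z+(\tau-1)\,n\operatorname{Cov}_G[\zeta,\Gamma]/d\big)+O(\ell).$$
Thus $Q$ is within $O(\ell+\varepsilon'^2)$ of an affine function on $[-1,1]$.

If $k_j$ denotes the $j$th cumulant of $U_\tau$, then
$$Q''''(\tau)=\mathbb E_\tau\big[\mathbf 1_A(U_\tau^4-6k_2U_\tau^2-4k_3U_\tau+3k_2^2-k_4)\big],$$
which is $O(\varepsilon'^2)$ by (15).

Every smooth $f$ on $[-1,1]$ satisfies $\sup|f''|\le K(\sup|f|+\sup|f''''|)$, by Taylor's theorem and the equivalence of norms on cubic polynomials. Applying this to $Q$ minus the affine function gives $\sup|Q''|=O(\ell+\varepsilon'^2)=o(g)$.

*Step 5: The second remainder.* We have $\Lambda''(\tau)=\Lambda(\tau)(U_\tau^2-\mathbb E_\tau[U_\tau^2])$. Each fixed moment of $\Lambda(\tau)$ under $F_1$ is bounded, because the log normalizing constant of $F_\tau^n$ has second derivative $n\operatorname{Var}_\tau[\Gamma]=O(\varepsilon')$ for bounded $\tau$.

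The Cauchy–Schwarz inequality and (15) therefore give $\mathbb E_1[|\Lambda''(\tau)|^j]\le K_j\varepsilon'^{\,j}$. By Minkowski's inequality, the same bound holds for $R$.

Choose $x$ with $\varepsilon'\ll x\ll\sqrt g$. The event $|L-\nu|\le\nu x$ confines $S$ to an interval of length $O(x)$, so it has probability $O(x+\ell)$. The last expectation in (17) is thus at most
$$Kx(x+\ell)+K_j\,\varepsilon'(\varepsilon'/x)^{j-1},$$
which is $o(g)$ for a large enough fixed $j$.

*Step 6: Conclusion.* We have $\mathbb P_1(A)=\alpha+O(\ell)$, $\mathbb P_G(A)=\Phi(d-z)+O(\ell)$ and $\nu\to\phi(\mu-z)/\phi(z)$. Combining (12), (16) and (17),
$$\mathbb E_G[\varphi]\le\Phi\big(\mu-z+\tfrac12\mu g\big)+\tfrac12\gamma\mu g\,\phi(\mu-z)+o(g).$$
Since $g\sim g_n$, this is (5). ∎
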